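# The asymptotically minimal sample size for ruling out a spike in high-dimensional Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many observations are needed to conclude that a covariance matrix has at most $k$ eigenvalues of size $L$ or more. The data are normal, and a wrong conclusion may have probability at most $\beta$. Suppose that exactly $k$ eigenvalues reach $L$, and that the others, not all zero, stay below $L$ by a fixed relative margin. Let $C$ solve

$$\frac12\int_{\lambda_{k+1}}^{L}\Big(\frac1\ell-\frac1L\Big)\Big\{C-\sum_{j>k}\frac{\lambda_j^2}{(\ell-\lambda_j)^2}\Big\}_+d\ell=\log\frac1\beta .$$

For fixed $k$, we prove that the minimal sample size is $C\{1+o(1)\}$ as $\beta\to0$ and $C\to\infty$, uniformly in the dimension and the spectrum. The lower bound holds for every sequential test, even one designed with full knowledge of the true covariance matrix. It is attained by a single procedure that uses only the sample eigenvalues. The Kullback–Leibler bound of sequential analysis and the phase transition of spiked covariance models are two limiting cases of the formula.

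**Keywords:** Expected sample size; HDLSS; Non-spherical noise; Phase transition; Sequential test; Spiked model.

**Subject Classifications:** 62L10; 62H15; 62H25; 60B20.

## 1. INTRODUCTION

Whether the eigenvalues of the noise stay bounded or grow with the dimension decides which methods can be trusted for high-dimension, low-sample-size (HDLSS) data. Observations are expensive in such studies, so one wants to settle this with as few as possible. Yata et al. (2018) posed it as a problem of sample size determination. Their two-stage sphericity test detects a spike of size $L$ with asymptotic size $\alpha$ and power $1-\beta$ from about

$$2(z_\alpha+z_\beta)\,\mathrm{tr}(\Sigma^2)/L^2 \tag{1.1}$$

observations, where $z_\alpha$ is the upper $\alpha$-point of $N(0,1)$. Their null model is spherical apart from finitely many bounded spikes. In this paper we drop sphericity and find the smallest sample size that any test can have.

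Let $x_1,x_2,\dots$ be independent and identically distributed (i.i.d.) as $N_p(\mu,\Sigma)$, with $\mu$ and $\Sigma$ unknown. Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $\Sigma$. We are given a threshold $L>0$ and a number $k\in\{0,\dots,p-1\}$ of spikes that are allowed as signal. We test

$$H_0:\lambda_{k+1}<L\qquad\text{vs.}\qquad H_1:\lambda_{k+1}\ge L. \tag{1.2}$$

A test may have a fixed sample size, have several stages or be fully sequential, and it may be randomized. We write $N$ for the number of observations at which it accepts $H_0$, with $N=\infty$ if it rejects or never stops. For $\beta\in(0,1)$, let $\mathcal T(\beta)$ be the class of tests such that

$$P(N<\infty)\le\beta\quad\text{for every }(\mu,\Sigma)\text{ in }H_1 .$$

We evaluate $N$ at matrices $\Sigma$ that satisfy, for some $\delta\in(0,1)$,

**(A-i)** $\;0<\lambda_{k+1}\le(1-\delta)L$.

For the lower bound we also require that the $k$ allowed spikes be present:

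**(A-ii)** $\;\lambda_k\ge L$ (no condition when $k=0$).

Nothing else is assumed about the spectrum, and $p$ may be smaller than the sample size or arbitrarily larger.

Two earlier theories bear on the problem. When $\Sigma$ is fixed and $\beta\to0$, the minimal expected sample size is $\log(1/\beta)$ divided by the Kullback–Leibler distance to the other hypothesis; see Chernoff (1959) and Robbins and Siegmund (1974). That answer does not involve $p$, and it can be too small by an unbounded factor when $p$ grows.

Random matrix theory gives the sample size at which a spike separates from the other sample eigenvalues (Baik et al., 2005; Bai and Yao, 2012). For spherical noise and $p$ proportional to the sample size, Onatski et al. (2013) and Perry et al. (2018) showed that no test is consistent below this threshold. Dobriban (2017) found the best linear spectral statistic for a given non-spherical noise spectrum. The closest work to ours is Bianchi et al. (2011). For spherical complex noise and a fixed aspect ratio, they computed the exponent with which the largest-eigenvalue test misses a spike. Our function $I(n)$ reduces to the real-data version of their exponent in that case.

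Other related results concern particular statistics or orders of magnitude. Husson and McKenna (2023) obtained large deviations of the largest sample eigenvalue for general spectra without outliers. Swartworth and Woodruff (2023) showed that the order $\mathrm{tr}(\Sigma^2)/L^2$ is optimal in the worst case for approximating eigenvalues to within $L$ by sketching. Dörnemann and Lopes (2025) and Ding et al. (2026) gave asymptotically calibrated procedures for an unknown noise spectrum. We know of no earlier result that gives the sharp sample size for (1.2) over all tests, at each individual $\Sigma$, uniformly in the dimension.

Section 2 defines the sample size $C$ and describes its limiting forms. Section 3 constructs a test statistic and evaluates it. Section 4 gives the main results: a sequential scheme attains $C$, and no test does better. Section 5 returns to divergently spiked noise and compares $C$ with (1.1). All proofs are in the Appendix.

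## 2. INFORMATION MEASURE OF THE NOISE SPECTRUM

Assume (A-i). For $\ell>\lambda_{k+1}$ and real $n\ge0$, put

$$D(\ell)=\sum_{j>k}\frac{\lambda_j^2}{(\ell-\lambda_j)^2},\qquad 
I(n)=\frac12\int_{\lambda_{k+1}}^{L}\Big(\frac1\ell-\frac1L\Big)\{n-D(\ell)\}_+\,d\ell . \tag{2.1}$$

One may read $D(\ell)$ as the number of observations that the noise uses up before a spike of size $\ell$ becomes visible. The function $I$ is convex, vanishes on $[0,D(L)]$, and then increases strictly to infinity. Hence there is a unique $C=C(\Sigma,L,\beta)>D(L)$ with

$$I(C)=\log(1/\beta). \tag{2.2}$$

For $n>0$, define $\ell_n$ by $D(\ell_n)=n$, and put $\theta_n=L/\ell_n$. Let

$$\omega(\theta)=\int_1^\theta\Big(\frac1t-\frac1\theta\Big)\Big(1-\frac1{t^2}\Big)dt=\log\theta-\frac32+\frac2\theta-\frac1{2\theta^2},$$

which increases strictly on $[1,\infty)$ from $\omega(1)=0$.

**Lemma 2.1.** *Assume (A-i). If $n\ge D(L)$, then $I(n)\ge n\omega(\theta_n)/2$. If $D(L)\le(1-\delta)n$, then*

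$$\theta_n\ge1+\delta^2/2\quad\text{and}\quad I(n)\ge c\,n(1+\log\theta_n),$$

*where $c>0$ depends only on $\delta$.*

**Proposition 2.1.** *Assume (A-i) with $\delta$ fixed.*

*(i) If $\Sigma$ and $L$ are fixed and $\beta\to0$, then*

$$C\sim\frac{2\log(1/\beta)}{\log(L/\lambda_{k+1})-1+\lambda_{k+1}/L}.$$

*(ii) If $\log(1/\beta)/D(L)\to0$, then $C\sim D(L)$.*

*(iii) If $\lambda_{k+1}/L\to0$ and $\log(1/\beta)/D(L)\to\kappa\in(0,\infty)$, then $C\sim\theta^2\sum_{j>k}\lambda_j^2/L^2$, where $\theta>1$ solves $\theta^2\omega(\theta)=2\kappa$.*

Case (i) is the Kullback–Leibler bound and case (ii) is the phase transition. In case (iii), both the dimension and the error probability enter the leading term.

## 3. TEST PROCEDURE BASED ON EIGENVALUE GAPS

Take $n+1$ observations, and let $S_{n+1}$ be their unbiased sample covariance matrix. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $nS_{n+1}$, followed by zeros. Let $g_1,\dots,g_n$ be i.i.d. $N_{k+1}(0,I_{k+1})$ vectors, independent of the data. We define

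$$B_n=\sum_{i=1}^n\frac{g_ig_i^T}{\nu_{k+1}-\nu_{k+1+i}},\qquad T_n=P_g\{\lambda_{\min}(B_n)\le1/L\}, \tag{3.1}$$

where $P_g$ is probability over the $g_i$ with the data held fixed. We put $T_n=1$ if $\nu_{k+1}=\nu_{k+2}$. When $k=0$, $T_n$ is a value of the distribution function of a weighted sum of chi-squared variables.

**Lemma 3.1.** *Under $H_1$, $P(T_n\le t)\le t$ for all $t\in(0,1)$ and all $n$ and $p$.*

Thus the fixed-sample test given by

$$\text{accepting }H_0\iff T_n\le\beta \tag{3.2}$$

belongs to $\mathcal T(\beta)$. Under $H_0$, the statistic collects the information (2.1).

**Theorem 3.1.** *Let $\varepsilon\in(0,1)$. Assume (A-i) and $D(L)\le(1-\delta)n$. Then*

$$P\{-\log T_n<(1-\varepsilon)I(n)\}\le K/n^2,$$

*where $K$ depends only on $k$, $\delta$ and $\varepsilon$.*

**Remark 3.1.** Conservative confidence bounds for covariance eigenvalues are classical; see Anderson (1965). For $k=0$, the quantity $1/E_g(B_n)$ is the harmonic mean of the gaps divided by $n$. This is essentially the spike estimator of Bai and Ding (2012). Taking the arithmetic mean of the first $n-1$ gaps instead gives the noise-reduction estimator of Yata and Aoshima (2012).

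## 4. SEQUENTIAL SAMPLING SCHEME AND MINIMAL SAMPLE SIZE

The value $C$ depends on the whole noise spectrum, but it need not be estimated. We take observations one at a time and accept $H_0$ at

$$N_*=1+\inf\Big\{n\ge1:\ T_n\le\frac{\beta}{n(n+1)}\Big\}. \tag{4.1}$$

**Theorem 4.1.** *The test (4.1) belongs to $\mathcal T(\beta)$. Let $\varepsilon\in(0,1)$ and assume (A-i). There is a constant $K$, depending only on $k$, $\delta$ and $\varepsilon$, such that for all $\beta\in(0,1)$*

$$E(N_*)\le(1+\varepsilon)C+K .$$

*Moreover, for every integer $n\ge(1+\varepsilon)C$, both $P(N_*>n+1)$ and the rejection probability of (3.2) are at most $K/n^2$.*

The matching lower bound is the central result of the paper.

**Theorem 4.2.** *For $\delta,\varepsilon\in(0,1)$ there is a constant $K$, depending only on $\delta$ and $\varepsilon$, with the following property. If $\Sigma$ satisfies (A-i) and (A-ii), and $\min\{C,\log(1/\beta)\}\ge K$, then every test in $\mathcal T(\beta)$ has*

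$$P\{N\le(1-\varepsilon)C\}\le\varepsilon .$$

To combine the two theorems, we let $p,\mu,\Sigma,L$ and $\beta$ vary in any way such that

**(A-iii)** $\;\beta\to0$ and $C\to\infty$, with $k$ and $\delta$ fixed.

**Corollary 4.1.** *Under (A-i) to (A-iii),*

$$\frac{N_*}{C}=1+o_P(1),\qquad \frac{E(N_*)}{C}\to1,\qquad \frac{\inf_{\mathcal T(\beta)}E(N)}{C}\to1 .$$

*A test in $\mathcal T(\beta)$ that rejects with probability at most $\alpha$ at $(\mu,\Sigma)$ uses on average at least $\{1-\alpha-o(1)\}C$ observations there.*

**Remark 4.1.** Theorem 4.2 holds at each $\Sigma$ separately and imposes no invariance on the test. The test may be built from the true mean, eigenvalues and eigenvectors, so that it only has to confirm them well enough to exclude $H_1$. To first order, this knowledge saves no observations over (4.1).

**Remark 4.2.** The rule (4.1) stops only to accept. If one also stops and rejects at a prescribed sample size, the test remains in $\mathcal T(\beta)$, and Theorem 4.1 bounds its rejection probability. Our optimality results concern the sample size under $H_0$. They do not cover the sample size under $H_1$, margins $\delta$ that tend to zero, or non-normal data.

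## 5. APPLICATION TO DIVERGENTLY SPIKED NOISE

Let $k=0$ and $L=p^a$ with a fixed $a\in(0,1/2)$, as in Section 5 of Yata et al. (2018). We replace their null model by

**(A-iv)** $\;\limsup_{p\to\infty}\lambda_1<\infty$ and $\liminf_{p\to\infty}\mathrm{tr}(\Sigma)/p>0$.

This allows unequal variances and correlated noise. Here $D(L)\sim\mathrm{tr}(\Sigma^2)/L^2$, so two stages are enough. Fix $\varepsilon,\beta\in(0,1)$.

1. Take a pilot sample of size $m\ge4$, where $m\to\infty$ and $m=o(p/L^2)$. Compute the extended cross-data-matrix estimator $W_m$ of $\mathrm{tr}(\Sigma^2)$, given by (2.2) in Yata et al. (2018). Put $n=\lceil(1+\varepsilon)W_m/L^2\rceil$.
2. Take $n+1$ new observations and apply (3.2) to them alone.

The only property of $W_m$ that we need is $W_m/\mathrm{tr}(\Sigma^2)=1+o_P(1)$ as $p,m\to\infty$. For normal data this follows from its unbiasedness and Lemma 2.1 of that paper.

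**Corollary 5.1.** *The two-stage test belongs to $\mathcal T(\beta)$ for every $p$. Under (A-iv), as $p\to\infty$, its rejection probability tends to zero and its total sample size is*

$$\{1+\varepsilon+o_P(1)\}\,\mathrm{tr}(\Sigma^2)/L^2 .$$

*Conversely, there is $\beta_0(\varepsilon)>0$ such that the following holds for fixed $\beta\le\beta_0(\varepsilon)$, under (A-iv) and for all large $p$. Every test in $\mathcal T(\beta)$ accepts $H_0$ within $(1-\varepsilon)\mathrm{tr}(\Sigma^2)/L^2$ observations with probability at most $\varepsilon$.*

The factor $2(z_\alpha+z_\beta)$ in (1.1) is $5.85$ for $\alpha=0.05$ and $\beta=0.1$, and it diverges as either error probability tends to zero. For normal data it can be replaced by $1+\varepsilon$, with no assumption of sphericity. The procedure of Yata et al. (2018) retains the advantage of covering non-normal data and all departures from sphericity.

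## A. APPENDIX

We write $b=\log(1/\beta)$. The letters $K$ and $c$ denote positive constants that may change from line to line. They never depend on $n$, $p$ or the spectrum. A scalar added to a matrix stands for a multiple of the identity. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Let $\gamma_1\ge\dots\ge\gamma_q>0$ be the positive numbers among $\lambda_{k+1},\dots,\lambda_p$. Vectors $z_j$ are i.i.d. $N_n(0,I_n)$.

**Proofs of Lemma 2.1 and Proposition 2.1.** Term by term, one sees that

$$\ell^2D(\ell)\text{ is nonincreasing},\qquad(\ell-\gamma_1)^2D(\ell)\text{ is nondecreasing}. \tag{A.1}$$

The first property gives $D(\ell)\le n\ell_n^2/\ell^2$ for $\ell\ge\ell_n$, and so $I(n)\ge n\omega(\theta_n)/2$. If $D(L)\le(1-\delta)n$, the second gives $\ell_n-\gamma_1\le(1-\delta)^{1/2}(L-\gamma_1)$. Hence $L-\ell_n\ge\delta^2L/2$. The ratio $\omega(\theta)/(1+\log\theta)$ is bounded away from zero for $\theta\ge1+\delta^2/2$, which proves the lemma.

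For (i), monotone convergence gives $I(n)/n\to\frac12\int_{\gamma_1}^L(1/\ell-1/L)\,d\ell$. For (ii), the lemma with a smaller $\delta$ gives $I\{(1+\varepsilon)D(L)\}\ge c_\varepsilon D(L)$, which eventually exceeds $b$. For (iii), $D(sL)/D(L)\to s^{-2}$ for each $s\in(0,1]$, and this ratio is at least $s^{-2}$. Dominated convergence gives $I\{\theta^2D(L)\}/D(L)\to\theta^2\omega(\theta)/2$ for every $\theta>1$, and the claim follows by monotonicity. □

**Proof of Lemma 3.1.** If $n\le k$, then $T_n=1$, so let $n\ge k+1$. By the Helmert transformation, we may take $\nu_1,\dots,\nu_n$ to be the eigenvalues of $\sum_{j\le p}\lambda_jz_jz_j^T$. Condition on $G^\circ=\sum_{j>k+1}\lambda_jz_jz_j^T$, whose eigenvalues we denote by $\nu_1^\circ\ge\dots\ge\nu_n^\circ$. Let $F$ be the conditional distribution function of $\nu_{k+1}$.

Fix numbers $y$ and $y_1,\dots,y_n$ with $y_i<y$ and $y_i\le\nu_i^\circ$, and put $U=\mathrm{diag}(y_i)$. Under $H_1$, in an eigenbasis of $G^\circ$, the full matrix dominates $U+LYY^T$, where $Y$ is an $n\times(k+1)$ standard normal matrix. If $\lambda_{\min}\{Y^T(y-U)^{-1}Y\}>1/L$, then

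$$L(y-U)^{-1/2}YY^T(y-U)^{-1/2}-I_n$$

has $k+1$ positive eigenvalues. So does the congruent matrix $U+LYY^T-y$, and therefore $\nu_{k+1}>y$. Hence

$$F(y)\le P_g\Big\{\lambda_{\min}\Big(\sum_{i=1}^n\frac{g_ig_i^T}{y-y_i}\Big)\le\frac1L\Big\}.$$

Given $G^\circ$, this is an inequality between nonrandom functions. Weyl's inequality gives $\nu_{k+1+i}\le\nu_i^\circ$, so we may substitute $y=\nu_{k+1}$ and $y_i=\nu_{k+1+i}$. This yields $F(\nu_{k+1})\le T_n$, which is trivial if $\nu_{k+1}=\nu_{k+2}$. Since $P\{F(\nu_{k+1})\le t\mid G^\circ\}\le t$, the lemma follows. □

We next prove resolvent estimates that are uniform in the dimension. Put

$$G=\sum_j\gamma_jz_jz_j^T,\qquad a_j(u)=\frac{\gamma_j}{1-\gamma_ju},\qquad M(u)=\frac nu+\sum_ja_j(u)\qquad(0<u<1/\gamma_1).$$

The function $M$ is convex, and $-M'(u)=\{n-D(1/u)\}/u^2$. For $n\ge D(L)$,

$$I(n)=\frac12\int_{1/L}^{1/\ell_n}(u-1/L)\,|M'(u)|\,du. \tag{A.2}$$

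We call $u$ *$\eta$-regular* if $\gamma_1u\le1-\eta$ and $u^2\sum_ja_j(u)^2\le(1-\eta)n$. In that case $\eta n/u^2\le-M'(u)\le n/u^2$, and every smaller $u$ is also $\eta$-regular. By (A.1), $(1-\eta)/\ell_n$ is $\eta$-regular.

For nonrandom $t_j\in[0,1]$, put $A=\sum_jt_j\gamma_j^2z_jz_j^T$, and write $A_1$ when all $t_j=1$. The next two lemmas hold for any finite list of positive $\gamma_j$, including the empty one. Their proofs use standard Gaussian methods: comparison for the norm, as in Han (2022), and integration by parts with the Poincaré inequality, as in Pastur and Shcherbina (2011).

**Lemma A.1.** *There are $c_0\in(0,\eta)$ and $K$, depending only on $\eta$, such that the following holds for $n\ge K$ and $\eta$-regular $u$. Put $\mathcal E_u=\{\|G\|\le M(u)-c_0n/u\}$ and $R_u=\{M(u)-G\}^{-1}$. Then $P(\mathcal E_u^c)\le Ke^{-n/K}$, and*

$$E\big[(\mathrm{tr}R_u-u)^2;\mathcal E_u\big]\le\frac{Ku^2}{n^2},\qquad 
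E\Big[\Big\{\mathrm{tr}(AR_u)-u\sum_jt_j\gamma_ja_j(u)\Big\}^2;\mathcal E_u\Big]\le\frac K{u^2}.$$

*Also, $\mathcal E_u\subset\mathcal E_{u'}$ for $u'<u$.*

*Proof.* The last claim holds because $M(u)-c_0n/u$ decreases on the regular range. For the rest, rescale so that $u=1$, and put $w=M(1)$. Then $\gamma_j\le1$ and $\sum_j\gamma_j^2\le n$. There is $s=s(\eta)\in(0,1)$ such that $u_+=1+s$ is $(\eta/2)$-regular. Choose $c_0=c_0(\eta)\in(0,\eta)$ so that $M(u_+)\le w-2c_0n$.

*The norm.* Let $Z=(z_1,\dots,z_q)$ and $\Lambda=\mathrm{diag}(\gamma_j)$. For unit vectors $e\in\mathbb R^n$ and $v\in\mathbb R^q$, write $\sigma=\Lambda^{1/2}v$. Consider the processes

$$e^TZ\sigma+|\sigma|g_0\qquad\text{and}\qquad|\sigma|\,g^Te+h^T\sigma,$$

where $g_0,g,h$ are independent and standard normal. Their variances agree. The covariance of the first exceeds that of the second by $(1-e^Te')(|\sigma||\sigma'|-\sigma^T\sigma')\ge0$.

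Since $u_+|\sigma|^2+\sum_j(1-\gamma_ju_+)v_j^2=1$, the Cauchy–Schwarz inequality bounds the square of the second process by $|g|^2/u_++\sum_ja_j(u_+)h_j^2$. This variable has mean $M(u_+)$. Its weights are at most $2/\eta$, and their squares sum to at most $2n$. Slepian's inequality, $P(g_0\ge0)=1/2$ and Bernstein's inequality now give

$$P(\mathcal E_1^c)\le2P\Big\{\frac{|g|^2}{u_+}+\sum_ja_j(u_+)h_j^2>M(u_+)+c_0n\Big\}\le Ke^{-n/K}.$$

Also, $\|A_1\|^{1/2}=\|Z\Lambda\|$ is $1$-Lipschitz in $Z$, with mean at most $n^{1/2}\|\Lambda\|+\|\Lambda\|_F\le2n^{1/2}$. Thus

$$E\|A_1\|^r\le K_rn^r\quad\text{for every }r\ge1. \tag{A.3}$$

*The variances.* Let $\chi$ be the function of $\|G\|$ that equals $1$ up to $w-c_0n$, equals $0$ from $w-c_0n/2$ on, and is linear in between. Let $y$ be either $w$ or $w-c_0n/4$, and put $R=(y-G)^{-1}$. On the support of $\chi$ we have $0\preceq R\preceq K/n$. Write $\nabla_j$ for the gradient in $z_j$, and $e$ for a top unit eigenvector of $G$. Then

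$$\nabla_j\mathrm{tr}R=2\gamma_jR^2z_j,\qquad\nabla_j\mathrm{tr}(AR)=2t_j\gamma_j^2Rz_j+2\gamma_jRARz_j,\qquad|\nabla_j\chi|\le\frac{K\gamma_j|e^Tz_j|}n1_{\mathcal E_1^c}.$$

On the support of $\chi$, the sums over $j$ of the squared norms are at most

$$\frac{K\|A_1\|}{n^3},\qquad K\Big(\frac{\|A_1\|}n+\frac{\|A_1\|^3}{n^3}\Big),\qquad\frac{K\|A_1\|}{n^2}1_{\mathcal E_1^c},$$

respectively. The Gaussian Poincaré inequality and (A.3) give

$$\mathrm{Var}(\chi\,\mathrm{tr}R)\le K/n^2,\qquad\mathrm{Var}\{\chi\,\mathrm{tr}(AR)\}\le K. \tag{A.4}$$

*The means.* Put $\bar u=E(\chi\,\mathrm{tr}R)$ and $m_j=E(\chi z_j^TRz_j)$. Both lie in $[0,K]$. Integration by parts in $z_j$ gives

$$m_j=\bar u+\gamma_jE(\chi\,\mathrm{tr}R\cdot z_j^TRz_j)+\gamma_jE(\chi z_j^TR^2z_j)+E\{(\nabla_j\chi)^TRz_j\}.$$

The last two terms are $O(\gamma_j/n)$. By (A.4), $\chi(\mathrm{tr}R-\bar u)$ has $L^2$ norm $O(1/n)$. Therefore

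$$m_j(1-\gamma_j\bar u)=\bar u+O(\gamma_j/n). \tag{A.5}$$

We have $w-\sum_j\gamma_j=n+\sum_j\gamma_ja_j(1)\le2n$. Moreover, $\mathrm{tr}G/n$ has mean $\sum_j\gamma_j$ and variance at most $2$. Since $\mathrm{tr}R\ge n/(y-\mathrm{tr}G/n)$ on $\mathcal E_1$, we get $\bar u\ge1/4$ for large $n$. Then (A.5) forces $1-\gamma_j\bar u\ge1/K$, and so

$$\gamma_jm_j=\bar u\,a_j(\bar u)+O(\gamma_j^2/n). \tag{A.6}$$

Multiply the identity $y\,\mathrm{tr}R=n+\sum_j\gamma_jz_j^TRz_j$ by $\chi$ and take expectations. By (A.6), $M(\bar u)=y+O(1)$.

It remains to identify the root. From now on, let $\bar u$ correspond to $y=w$, and $\bar u'$ to $y=w-c_0n/4$. Then $\bar u'>\bar u$ and $M(\bar u')<M(\bar u)$, so the convex function $M$ decreases on $(0,\bar u]$. If $\bar u>u_+$, we would have $M(\bar u)\le w-2c_0n$, which is false for large $n$. Hence $\bar u\le u_+$.

Since $M'\le-cn$ on $(0,u_+]$, we obtain $\bar u=1+O(1/n)$. By (A.6), $E\{\chi\,\mathrm{tr}(AR)\}=\sum_jt_j\gamma_ja_j(1)+O(1)$. Together with (A.4), this proves the lemma. □

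**Lemma A.2.** *Let $n\to\infty$, and let $u=1$ be $\eta$-regular for a fixed $\eta$. Put $w=M(1)$, $R=R_1$, $a_j=a_j(1)$ and $d=\sum_ja_j^2$. Then*

$$\mathrm{tr}(AR^2)=\frac{\sum_jt_ja_j^2}{n-d}+o_P(1),\qquad\log\det(w-G)=n\log n+\sum_j\{a_j+\log(1-\gamma_j)\}+o_P(n).$$

*Proof.* The function $f(y)=\mathrm{tr}\{A(y-G)^{-1}\}$ is convex for $y>\|G\|$, and $f'(w)=-\mathrm{tr}(AR^2)$. Put $\phi(u)=u\sum_jt_j\gamma_ja_j(u)$. For small fixed $r>0$, Lemma A.1 with $\eta/2$ gives $f\{M(u)\}=\phi(u)+O_P(1)$ at $u=1$ and $u=1\pm r$.

Now $\phi'(1)=\sum_jt_ja_j^2$ and $M'(1)=-(n-d)\le-\eta n$, while $\phi''$ and $M''$ are $O(n)$ near $1$. So the two difference quotients of $f$ that enclose $f'(w)$ both equal $\phi'(1)/M'(1)+O(r)+o_P(1)$. Letting $r\to0$ proves the first claim.

Next, put $\Psi(u)=n\log(n/u)+\sum_j\{ua_j(u)+\log(1-\gamma_ju)\}$, so that $\Psi'(u)=uM'(u)$. On $\mathcal E_1$, the derivative of $\log\det\{M(u)-G\}-\Psi(u)$ is $M'(u)(\mathrm{tr}R_u-u)$. By Lemma A.1, its integral over $[1/n,1]$ is $O_P(\log n)$.

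At the lower endpoint, write $M(1/n)-G=n^2+U$. On $\mathcal E_1$ we have $U\succeq-2n$. Also $\|U\|_F=O_P(n^{3/2})$, because $E\|G-\sum_j\gamma_j\|_F^2=n(n+1)\sum_j\gamma_j^2$ and $0\le\sum_j\{a_j(1/n)-\gamma_j\}\le1$. Thus $|\log\det(I_n+U/n^2)|\le2n^{-3/2}\|U\|_F=O_P(1)$. Since $\Psi(1/n)=n\log n^2+O(1)$, the second claim follows. □

**Proof of Theorem 3.1.** By enlarging $K$, we may assume that $n$ is large. Let $\eta\in(0,1/2)$ be small, depending only on $\delta$ and $\varepsilon$, and put

$$u_0=\frac1{(1-\eta)L},\qquad u_1=\frac{1-\eta}{\ell_n}.$$

Then $u_1$ is $\eta$-regular, and $u_0<u_1$ by Lemma 2.1.

We first reduce (3.1) to a scalar quadratic form. Almost surely $\nu_{k+1}>\nu_{k+2}$. Let $h_i=1/(\nu_{k+1}-\nu_{k+1+i})$, a nonincreasing sequence. Under $P_g$, the law of $B_n$ is orthogonally invariant. So its bottom unit eigenvector $e$ is uniform up to sign and independent of $\lambda_{\min}(B_n)$. Since $(B_n^{-1})_{11}\ge e_1^2/\lambda_{\min}(B_n)$,

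$$P_g(e_1^2\ge1-\eta)\,T_n\le P_g\{1/(B_n^{-1})_{11}\le u_0\}.$$

By the Schur complement formula, $1/(B_n^{-1})_{11}$ is a quadratic form in the first coordinates of the $g_i$. Its matrix is positive semidefinite, is independent of those coordinates, and differs from $\mathrm{diag}(h_i)$ by rank at most $k$. Its $i$th eigenvalue is therefore at least $h_{i+k}$. With i.i.d. standard normal $\xi_i$, this gives

$$T_n\le K\,P_\xi\Big(\sum_{i=k+1}^nh_i\xi_i^2\le u_0\Big).$$

The $\nu_i$ are the eigenvalues of $G$ plus a positive semidefinite matrix of rank at most $k$. If $\tau_1\ge\dots\ge\tau_n$ are the eigenvalues of $G$, then $\nu_{k+1}\le\tau_1$ and $\nu_i\ge\tau_i$. On $\mathcal E_{u_1}$, the last sum is thus stochastically at least $\sum_{i=2k+2}^n\xi_i^2/\{M(u_1)-\tau_i\}$. The Chernoff bound with parameter $\{M(u_0)-M(u_1)\}/2$ yields

$$
\begin{aligned}
-\log T_n&\ge\frac12\int_{M(u_1)}^{M(u_0)}\Big(\sum_{i=2k+2}^n\frac1{y-\tau_i}-u_0\Big)dy-K\\
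&\ge\frac12\int_{u_0}^{u_1}(u-u_0)|M'(u)|\,du-X-K,
\end{aligned}\tag{A.7}
$$

where

$$X=\frac12\int_{u_0}^{u_1}\big\{|\mathrm{tr}R_u-u|+(2k+1)\|R_u\|\big\}\frac n{u^2}\,du .$$

On $\mathcal E_{u_1}$ we have $\|R_u\|\le u/(c_0n)$. Lemma A.1 and Minkowski's inequality give $E(X^2;\mathcal E_{u_1})\le K(\log\theta_n)^2$.

By (A.2) and $|M'(u)|\le n/u^2$, the main term in (A.7) falls short of $I(n)$ by at most

$$\frac n2\Big\{\int_{1/L}^\infty\frac{u_0-1/L}{u^2}\,du+\int_{u_1}^{1/\ell_n}\frac{du}u\Big\}\le2\eta n .$$

Recall that $I(n)\ge cn(1+\log\theta_n)$, with $c$ depending only on $\delta$. We choose $\eta$ so that $2\eta n\le\varepsilon I(n)/3$. For large $n$, the constant in (A.7) is also at most $\varepsilon I(n)/3$. Finally, Chebyshev's inequality gives $P\{X>\varepsilon I(n)/3,\ \mathcal E_{u_1}\}\le K/n^2$, and $P(\mathcal E_{u_1}^c)\le Ke^{-n/K}$. □

**Proof of Theorem 4.1.** Under $H_1$, Lemma 3.1 gives $P(N_*<\infty)\le\sum_n\beta/\{n(n+1)\}=\beta$.

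Let $n\ge(1+\varepsilon)C$. Then $D(L)\le n/(1+\varepsilon)$, so Lemma 2.1 and Theorem 3.1 apply with $\delta$ replaced by $\min(\delta,\varepsilon/2)$. Convexity and $I(0)=0$ give $b\le I(n)/(1+\varepsilon)\le(1-\varepsilon/2)I(n)$. For $n$ larger than a constant, and with probability at least $1-K/n^2$, we therefore have

$$-\log T_n\ge(1-\varepsilon/4)I(n)\ge b+c\varepsilon n/4\ge b+\log\{n(n+1)\}.$$

This proves both probability bounds, after enlarging $K$ to cover small $n$. Summing over $n$ gives the bound on $E(N_*)$. □

We turn to the lower bound. Work in an eigenbasis of $\Sigma$, and keep $\mu$ at its true value. Replace the block $\Lambda=\mathrm{diag}(\gamma_1,\dots,\gamma_q)$ by a positive definite matrix $\Omega$, leaving the rest of $\Sigma$ unchanged. By (A-ii), the resulting distribution is in $H_1$ whenever $\|\Omega\|\ge L$.

Let $P_\Omega$ be the law of the first $n$ observations together with the randomization of the test, and write $P=P_\Lambda$. The likelihood ratio $dP_\Omega/dP$ depends only on the $n\times q$ matrix $Z=(z_1,\dots,z_q)$ of standardized noise coordinates, which is standard normal under $P$.

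We call $V=V(Z)\ge0$ an *$\ell$-minorant* if $V\le\int(dP_\Omega/dP)\,\pi(d\Omega)$ for some measure $\pi$ of mass at most one on $\{\|\Omega\|\ge\ell\}$. If $V$ is an $L$-minorant, every test in $\mathcal T(\beta)$ has $E(V;N\le n)\le\beta$. Hence

$$P(N\le n)\le P(\log V<-t)+\beta e^t\quad\text{for all }t. \tag{A.8}$$

Multiplying one largest eigenvalue of $\Omega$ by $L/\ell\ge1$ leaves the density at least $(\ell/L)^{n/2}$ times what it was. Thus

$$V\text{ is an }\ell\text{-minorant and }\ell\le L\quad\Longrightarrow\quad(\ell/L)^{n/2}V\text{ is an }L\text{-minorant}. \tag{A.9}$$

The next lemma hides a spike of size $\ell$ when $n<D(\ell)$. It spreads the spike over the noise directions with weights adapted to the spectrum. Truncated second moments were used for spherical noise by Perry et al. (2018). The convexity step at the end is Talagrand's (2003) argument for the lower tail of a partition function.

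**Lemma A.3.** *If $D(\ell)\ge(1+\eta)n$, there is an $\ell$-minorant $V$ with $P(\log V<-t)\le Ke^{-t^2/K}$ for all $t>0$. Here $K$ depends only on $\eta>0$.*

*Proof.* Put $\rho_j=\gamma_j/(\ell-\gamma_j)$ and $D=D(\ell)=\sum_j\rho_j^2$. Let $\xi_j=\pm(\rho_j/D)^{1/2}$ with independent fair signs, and let $\Omega=\Lambda^{1/2}(I_q+\xi\xi^T)\Lambda^{1/2}$. Since $\sum_j\rho_j\xi_j^2=1$, the number $\ell$ is an eigenvalue of $\Omega$.

Under $P_\Omega$, $Z$ is a standard normal matrix plus $f\xi^T$, with an independent $f\sim N_n(0,I_n)$. Therefore

$$V=E_{\xi,f}\big[1\{|f|^2\le n\}\exp(f^TZ\xi-|f|^2|\xi|^2/2)\big]$$

is an $\ell$-minorant, and $E(V)=P(\chi_n^2\le n)\ge1/2$.

Let $(\xi',f')$ be an independent copy of $(\xi,f)$. Put $J=(f^Tf')(\xi^T\xi')$ and $\mathcal F=\{|f|^2\le n,\ |f'|^2\le n\}$. Integrating over $Z$ gives

$$E(V^2)=E(e^J;\mathcal F),\qquad E\|\nabla V\|_F^2=E(Je^J;\mathcal F).$$

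The variable $\xi^T\xi'$ is a sum of independent signs whose squared weights add up to $1/D$. For $s=(1+\eta)^{1/4}$,

$$E(e^{sJ};\mathcal F)\le E\Big[\exp\Big\{\frac{s^2(f^Tf')^2}{2D}\Big\};|f|^2\le n\Big]\le\Big(1-\frac{s^2n}D\Big)^{-1/2}\le K.$$

So both second moments are at most $K$. By the Paley–Zygmund and Markov inequalities, the set $\mathcal B=\{V\ge1/4,\ \|\nabla V\|_F\le K'\}$ has probability at least $c$ for a suitable $K'$.

The function $\log V$ is convex in $Z$. Its tangent planes at points of $\mathcal B$ give

$$\log V(Z)\ge-\log4-4K'\,\mathrm{dist}(Z,\mathcal B).$$

Gaussian concentration gives $P\{\mathrm{dist}(Z,\mathcal B)\ge r\}\le e^{-r^2/4}/P(\mathcal B)$, which proves the lemma. □

When $n>D(L)$ the spike can be detected, and we need the sharp exponential rate. We obtain it from a Gaussian prior on rank-one changes of the precision matrix. The prior variances are chosen to match the posterior second moments.

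**Lemma A.4.** *Let $n\to\infty$ and $\theta_n\to\theta\in(1,\infty)$. For every $\varepsilon>0$ there are $L$-minorants $V$ with $P\{\log V\ge-I(n)-\varepsilon n\}\to1$.*

*Proof.* Fix a small $\eta>0$, and rescale so that $\ell_n=1-\eta$. Put $u_0=1/L$ and $\Delta=1-u_0$. For small $\eta$ and large $n$, both $u_0$ and $\Delta$ are bounded below by positive constants depending only on $\theta$.

In this proof, sums and products run over $j\ge2$ unless marked otherwise. The objects $G,M,A$ and $R$ are formed from $\gamma_2,\dots,\gamma_q$, for which $u=1$ is $\eta$-regular. In particular, $z_1$ is independent of them. Write $Z_-=(z_2,\dots,z_q)$ and $\Lambda_-=\mathrm{diag}(\gamma_2,\dots,\gamma_q)$. Put

$$a_j=\frac{\gamma_j}{1-\gamma_j},\quad r_j=\frac{\gamma_j}{1-\gamma_ju_0},\quad s_j=a_j+\Delta a_j^2,\quad d=\sum a_j^2,\quad w=n+\sum a_j .$$

Then $r_j\le a_j\le1/\eta$, and direct calculation gives

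$$s_j=\frac{\gamma_j(1-\gamma_ju_0)}{(1-\gamma_j)^2},\qquad r_js_j=a_j^2,\qquad\frac1{s_j}=\frac1{\gamma_j}-(1+\Delta)+\Delta^2r_j. \tag{A.10}$$

By (A.1), $D(1)\ge n\{1-\eta/(1-\gamma_1)\}^2\ge n\{1-2\eta/(1-\gamma_1)\}$. Since $D(1)=d+a_1^2$, it follows that

$$(1-\gamma_1)(n-d)\le2\eta n+\eta^{-2}. \tag{A.11}$$

*Step 1: the alternatives.* Let $\zeta=(\zeta_1,\zeta_-)\in\mathbb R^q$, with $\zeta_1=\{\Delta(n-d)\}^{1/2}$ fixed. For a sequence $\epsilon_n\to0$ to be chosen in Step 2, let

$$\mathcal X=\Big\{\zeta_-:\ \Big|\sum\zeta_j^2-\sum s_j\Big|\le\epsilon_nn,\quad\Big|\sum r_j\zeta_j^2-d\Big|\le\epsilon_nn\Big\}.$$

Uniformly on $\mathcal X$, we have $w-|\zeta|^2=nu_0+o(n)>0$. So we may define

$$\Omega_\zeta=\Lambda^{1/2}\Big(I_q-\frac{\zeta\zeta^T}w\Big)^{-1}\Lambda^{1/2}=\Lambda+\frac{\Lambda^{1/2}\zeta\zeta^T\Lambda^{1/2}}{w-|\zeta|^2}.$$

Note that $r_1\Delta=1-(1-\gamma_1)/(1-\gamma_1u_0)\ge1-(1-\gamma_1)/\Delta$. With (A.11), this gives $\sum_{j\ge1}r_j\zeta_j^2\ge n(1-2\eta/\Delta)-o(n)$ on $\mathcal X$.

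Put $L'=(1-3\eta/\Delta)L$, which exceeds $1$ for small $\eta$. For large $n$,

$$\sum_{j\ge1}\frac{\gamma_j\zeta_j^2}{L'-\gamma_j}\ge\frac1{L'}\sum_{j\ge1}r_j\zeta_j^2>w-|\zeta|^2.$$

By the eigenvalue equation for a rank-one perturbation, this means $\|\Omega_\zeta\|\ge L'$. Let $\pi$ be the law under which the $\zeta_j$, $j\ge2$, are independent $N(0,s_j)$. Then

$$V'=\int_{\mathcal X}\Big(1-\frac{|\zeta|^2}w\Big)^{n/2}\exp\Big(\frac{|Z\zeta|^2}{2w}\Big)\pi(d\zeta_-)$$

is an $L'$-minorant, because its integrand is $dP_{\Omega_\zeta}/dP$.

*Step 2: a Gaussian measure concentrated on $\mathcal X$.* Let $\pi_0=N(0,\Lambda_-)$. By (A.10),

$$\frac{d\pi}{d\pi_0}=\prod\frac{1-\gamma_j}{(1-\gamma_ju_0)^{1/2}}\cdot\exp\Big\{\frac{1+\Delta}2\sum\zeta_j^2-\frac{\Delta^2}2\sum r_j\zeta_j^2\Big\}. \tag{A.12}$$

By Lemma A.1, $\|G\|<w$ with probability tending to one. On that event, completing the square gives

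$$\exp\Big(\frac{|Z\zeta|^2}{2w}\Big)\pi_0(d\zeta_-)=\frac{w^{n/2}}{\det(w-G)^{1/2}}\exp\Big(\frac{\zeta_1^2}2z_1^TRz_1\Big)\,Q(d\zeta_-), \tag{A.13}$$

where $R=(w-G)^{-1}$ and $Q$ is the normal law with mean and covariance

$$\bar\zeta=\zeta_1\Lambda_-Z_-^TRz_1,\qquad\Gamma=\Lambda_-+\Lambda_-Z_-^TRZ_-\Lambda_- .$$

For $t_j\in[0,1]$, the $Q$-mean of $\sum t_j\zeta_j^2$ is

$$\sum t_j\gamma_j+\mathrm{tr}(AR)+\zeta_1^2\,z_1^TRARz_1 .$$

We have $\|R\|=O_P(1/n)$ and, by (A.3), $\|A_1\|=O_P(n)$. Hence $\|RAR\|_F^2=O_P(1/n)$, and the independence of $z_1$ gives $z_1^TRARz_1=\mathrm{tr}(AR^2)+o_P(1)$. By Lemmas A.1 and A.2, the $Q$-mean equals

$$\sum t_j(\gamma_j+\gamma_ja_j+\Delta a_j^2)+o_P(n)=\sum t_js_j+o_P(n).$$

The matrix $\Gamma-\Lambda_-$ has rank at most $n$ and norm $O_P(1)$. Also $\|\Lambda_-\|_F^2\le n$ and $|\bar\zeta|^2=O_P(n)$. So the $Q$-variance of $\sum t_j\zeta_j^2$ is at most $2\|\Gamma\|_F^2+4\|\Gamma\||\bar\zeta|^2=O_P(n)$.

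Apply these bounds with $t_j=1$ and with $t_j=\eta r_j$, and recall that $\sum r_js_j=d$. If $\epsilon_n\to0$ slowly enough, we obtain $Q(\mathcal X)=1+o_P(1)$.

*Step 3: the value of the integral.* Since $\|R\|_F^2=O_P(1/n)$, Lemma A.1 gives $z_1^TRz_1=1+o_P(1)$. From (A.12), (A.13) and the definition of $\mathcal X$,

$$
\begin{aligned}
2\log V'={}&n\log(nu_0)+\sum\log\frac{(1-\gamma_j)^2}{1-\gamma_ju_0}+(1+\Delta)\Big(\sum a_j+\Delta d\Big)-\Delta^2d\\
&-\log\det(w-G)+\Delta(n-d)+o_P(n).
\end{aligned}
$$

The terms containing $d$ cancel. Substituting the determinant from Lemma A.2, we get

$$
\begin{aligned}
2\log V'&=n(\Delta+\log u_0)+\sum\Big(\Delta a_j+\log\frac{1-\gamma_j}{1-\gamma_ju_0}\Big)+o_P(n)\\
&=-\int_{u_0}^1(u-u_0)\Big\{\frac n{u^2}-\sum a_j(u)^2\Big\}du+o_P(n).
\end{aligned}
$$

Including the term $j=1$ changes the integral by at most $\eta^{-2}$. Since $1<1/\ell_n$, comparison with (A.2) gives $\log V'\ge-I(n)+o_P(n)$.

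By (A.9), $V=(1-3\eta/\Delta)^{n/2}V'$ is an $L$-minorant. It has the required property if $\eta$ is small enough in terms of $\varepsilon$ and $\theta$. □

**Proof of Theorem 4.2.** Suppose that no such $K$ exists. Then there is a sequence of problems and tests with $C\to\infty$, $b\to\infty$ and $P\{N\le(1-\varepsilon)C\}>\varepsilon$. After passing to a subsequence, one of the following cases holds throughout.

*Case 1: $D(L)\ge(1-3\varepsilon/4)C$.* Put $n=\lfloor(1-\varepsilon)C\rfloor$, so that $D(L)\ge(1+\varepsilon/4)n$. Lemma A.3 with $\ell=L$, and (A.8) with $t=b/2$, give $P(N\le n)\to0$. This is a contradiction.

*Case 2: $D(L)<(1-3\varepsilon/4)C$.* Put $n=\lfloor(1-\varepsilon/2)C\rfloor$. Eventually $n\ge(1-\varepsilon)C$ and $D(L)\le(1-\varepsilon/8)n$. Lemma 2.1 gives $\theta_n\ge1+c$ and $I(n)\ge cn$. Convexity gives $I(n)\le(1-\varepsilon/2)b$. Along a further subsequence, $\theta_n\to\theta\in(1,\infty]$. We claim that there are $L$-minorants $V$ with

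$$P\{\log V\ge-(1+\varepsilon/4)I(n)\}\to1. \tag{A.14}$$

If $\theta<\infty$, this follows from Lemma A.4 and $I(n)\ge cn$.

If $\theta=\infty$, apply Lemma A.3 at $\ell=\ell_{2n}$, and then use (A.9). By (A.1), $\ell_{2n}\ge\ell_n/\sqrt2$, so

$$\log V\ge-\frac n2\log(\sqrt2\,\theta_n)-O_P(1).$$

Lemma 2.1 gives $I(n)\ge(n/2)(\log\theta_n-3/2)$, and (A.14) follows again.

Now take $t=(1+\varepsilon/4)I(n)\le(1-\varepsilon/4)b$ in (A.8). We obtain $P(N\le n)\le o(1)+e^{-\varepsilon b/4}\to0$, which is again a contradiction. □

**Proof of Corollary 4.1.** For every $\varepsilon$, Theorem 4.2 eventually gives $E(N)\ge(1-\varepsilon)^2C$ for all tests in $\mathcal T(\beta)$. The three limits follow from this and Theorems 4.1 and 4.2. A test that stops within $(1-\varepsilon)C$ observations either rejects or has $N\le(1-\varepsilon)C$. This has probability at most $\alpha+\varepsilon$, which proves the last claim. □

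**Proof of Corollary 5.1.** The second sample is independent of $n$, so Lemma 3.1, applied conditionally on the pilot sample, shows that the test is in $\mathcal T(\beta)$.

Under (A-iv), $\lambda_1/L\to0$ and $\mathrm{tr}(\Sigma^2)\ge\mathrm{tr}(\Sigma)^2/p\ge cp$. Thus (A-i) eventually holds with $\delta=1/2$, and Proposition 2.1(ii) gives

$$C\sim D(L)\sim\mathrm{tr}(\Sigma^2)/L^2\to\infty .$$

It follows that $m=o(C)$ and $n/C=1+\varepsilon+o_P(1)$. Conditionally on the pilot sample, Theorem 4.1 with $\varepsilon/2$ shows that the rejection probability tends to zero. The converse is Theorem 4.2 with $\delta=1/2$ and $\varepsilon/2$ in place of $\varepsilon$. □
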